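# Uniformly convex spaces without dimension reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

For every $2<p<\infty$ there is $D_p>1$ such that certain $n$-point subsets of the Schatten class $S_p$ embed with distortion $D_p$ only into subspaces of $S_p$ of dimension at least $c_pn$. For $1<p<2$ the same holds with dimension $c_pn^{2-2/p}$. We also construct one uniformly convex Banach space in which dimension $n^{1-o(1)}$ is necessary at every fixed distortion. The embeddings may be nonlinear, and the target may be any linear subspace of the ambient space.

## 1 Introduction

Johnson and Lindenstrauss reduced the dimension of $n$ points in Hilbert space to $O_D(\log n)$ at any distortion $D>1$, and asked what happens in other Banach spaces [8]. A recent preprint of OpenAI [17] obtains dimension $n^{o(1)}$ in $L_p$, for every $1<p<\infty$ and $D>1$. Polynomial dimension is necessary for $p=1$ and $p=\infty$ [3, 12]. Among the $L_p$ spaces, subpolynomial dimension reduction therefore holds exactly in the uniformly convex ones. We show that uniform convexity does not suffice in general, and that the theorem of [17] already fails in the noncommutative $L_p$ spaces.

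For an infinite-dimensional Banach space $Z$, an integer $n\ge2$ and $D\ge1$, let $k_Z(n,D)$ be the least $d$ with the following property. For every $n$-point set $X\subset Z$ there are a linear subspace $Y\subset Z$ of dimension at most $d$, a map $f:X\to Y$, and $s>0$ such that
$$s\|x-y\|\le\|f(x)-f(y)\|\le Ds\|x-y\|\qquad(x,y\in X).\tag{1.1}$$
This is the parameter of Naor, Pisier and Schechtman [14]. Translating $X$ and taking its span gives $k_Z(n,D)\le n-1$. Subspaces and dimensions are real throughout. The Schatten class $S_p$ may be taken over either scalar field.

**Theorem 1.1.** *Fix $1<p<\infty$, $p\ne2$, and put*
$$\beta(p)=\begin{cases}2-2/p,&1<p<2,\\ 1,&2<p<\infty.\end{cases}$$
*There are $D_p>1$ and $c_p>0$ such that*
$$k_{S_p}(n,D_p)\ge c_p\,n^{\beta(p)}\qquad(n\ge2).\tag{1.2}$$
*In particular, $k_{S_p}(n,D)$ is of order exactly $n$ when $p>2$ and $1\le D\le D_p$.*

**Theorem 1.2.** *There are a separable uniformly convex Banach space $Z$ and an absolute constant $C$ such that, for every $D\ge1$ and every $n\ge n_0(D)$,*
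$$k_Z(n,D)\ge n\exp\big(-C\sqrt{\log n}\,\log\log n\big).\tag{1.3}$$
*Consequently,*
$$\lim_{n\to\infty}\frac{\log k_Z(n,D)}{\log n}=1\qquad\text{for every }D\ge1.$$

Theorem 1.1 concerns classical spaces, but only distortion below a constant depending on $p$. We do not determine whether $k_{S_p}(n,D)=n^{o(1)}$ for some large $D$. Theorem 1.2 covers every fixed distortion, in a space constructed for the purpose.

### 1.1 Earlier results and the commutative contrast

The upper bound in [17] is $\exp(C_{p,D}(\log n)^{\gamma(p)})$, where $\gamma(p)<1$. It applies to diagonal matrices in $S_p$. By Theorem 1.1, allowing all matrices raises the answer to the largest possible order when $p>2$ and the distortion is a small constant.

The classical polynomial lower bounds concern nonreflexive spaces. They are $n^{c/D}$ for $\ell_\infty$, due to Matoušek [12], and $n^{c/D^2}$ for $\ell_1$, due to Brinkman and Charikar [3]. Naor, Pisier and Schechtman extended the latter bound to $S_1$ [14]. Their proof uses Markov convexity, which stays bounded in $S_p$ for $1<p<\infty$. For coordinate targets $\ell_p^d$ with $p>2$, Naor and Ren proved a lower bound of order $(\log n)^{p/2-o(1)}$ [15]. We know of no earlier polynomial lower bound at fixed distortion $D>1$ in a uniformly convex space.

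The exponents of $n$ in these bounds tend to zero as $D$ grows. For $\ell_\infty$ this is necessary, since $k_{\ell_\infty}(n,D)\le n^{C/D+o(1)}$ [9]. Thus, at large distortion, the space in Theorem 1.2 needs more dimensions than even $\ell_\infty$.

The closest antecedent of our matrix argument is the work of Regev and Vidick [18]. They enforce anticommutation through nuclear-norm distances, in order to bound the size of the target matrices at distortion very close to one. Here the matrices may be arbitrarily large, and we bound the dimension of their span.

### 1.2 Method and organization

Both proofs construct a linear contraction from the target subspace to $\ell_q^N$ under which every coordinate is large on some unit vector. Section 2 converts such a contraction into a dimension bound, using Lewis's change of density [11].

For Theorem 1.1 we start from the exact lower bound in [17, Section 8.3], which uses antipodal points and equality in Clarkson's inequality to detect disjoint supports. In $L_p$, the resulting count collapses at any distortion above one. For matrices, the equality case [13] carries more information: one matrix is fixed by a linear reflection determined by the other. Section 3 proves a stable form of this test. Section 4 applies it to Pauli matrices and averages the reflections against Walsh characters. This step is in the spirit of the lower bounds for quantum random access codes [16].

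For Theorem 1.2 we sum many random finite-dimensional spaces which, as in Gluskin's construction [7], are far from one another. Each has a list of long directions that no other summand can keep long. The length of the list is set by the $k^{p/2}$ threshold for Euclidean sections of $\ell_p$ [2]. Section 5 constructs these summands. Section 6 shows that a subspace hosting nets of all of them must have a substantial component in each. There are far more summands than points in one net, which gives (1.3).

We write $|x|$ for the Euclidean norm of a vector and for the modulus $(x^*x)^{1/2}$ of a matrix. All logarithms are natural.

## 2 From large coordinates to dimension

**Lemma 2.1** (Coordinate criterion). *Let $2\le q<\infty$ and $\kappa>0$. Let $Y$ be a $d$-dimensional normed space and $T:Y\to\ell_q^N$ a linear contraction. Suppose that for every coordinate $a$ there is $y_a\in Y$ with $\|y_a\|\le1$ and $|(Ty_a)_a|\ge\kappa$. Then $d\ge\kappa^2N^{2/q}$.*

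*Proof.* Put $m=\dim TY\le d$. For a basis $z_1,\dots,z_m$ of $TY$, let $g=(\sum_i z_i^2)^{1/2}$ coordinatewise. Choose a basis of maximal absolute determinant subject to $\|g\|_q=1$. Differentiating $\log|\det|-m\log\|g\|_q$ under changes of basis gives
$$\sum_a g_a^{q-2}z_{ia}z_{ja}=\delta_{ij}/m.$$
For $z=\sum_i t_iz_i$, Hölder's inequality yields
$$|t|^2/m=\sum_a g_a^{q-2}z_a^2\le\|z\|_q^2.$$
Hence $|z_a|\le|t|g_a\le\sqrt m\,g_a\|z\|_q$, and so $\kappa\le\sqrt m\,g_a$ for every $a$. Summing $q$th powers gives $N\kappa^q\le m^{q/2}$. ∎

## 3 A reflection detected by distances

In this section all matrices are complex and square, and all estimates are independent of their size. We use the real pairing $\langle x,y\rangle=\operatorname{Re}\operatorname{tr}(y^*x)$.

For $1<p<\infty$, the space $S_p$ is uniformly convex [13], with dual $S_{p'}$, where $p'=p/(p-1)$. If $v=V|v|$ is a unit vector and $V$ is unitary, its norming functional is $Jv=V|v|^{p-1}$. Since both spaces are uniformly convex, $J$ and its inverse are uniformly continuous between the unit spheres. Note that $|Jv|=J|v|$.

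We also use the Birman–Koplienko–Solomyak inequality (see [1]). For positive semidefinite $A,B$ and $p\ge2$,
$$\|A^{1/2}-B^{1/2}\|_p\le\|A-B\|_{p/2}^{1/2}.\tag{3.1}$$
It shows that $x\mapsto|x|$ is uniformly continuous on bounded subsets of $S_p$ for $p\ge2$. The identity $|v|=J^{-1}|Jv|$ and homogeneity extend this to $1<p<2$.

For a matrix $w$, fix any unitary $U$ with $w=U|w|$, and define
$$\theta_w(y)=Uy^*U.$$
This is a real-linear isometric involution on every Schatten class, and it is self-adjoint for the pairing. It therefore commutes with $J$. It fixes $Uh$ whenever $h$ is self-adjoint. Put
$$\Gamma_p(v,w)=\|v+w\|_p^p+\|v-w\|_p^p,\qquad \Delta_p(v,w)=\|\theta_wv-v\|_p+\big\||v|-|w|\big\|_p.$$

**Lemma 3.1** (Reflection test). *Let $1<p<\infty$, $p\ne2$, and $\eta>0$. There is $\delta=\delta(p,\eta)>0$ such that, whenever $\|v\|_p=\|w\|_p=1$:*

*(a) if $|\Gamma_p(v,w)-2^p|\le\delta$, then $\Delta_p(v,w)\le\eta$;*

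*(b) if $\Delta_p(v,w)\le\delta$, then $|\Gamma_p(v,w)-2^p|\le\eta$.*

*Proof.* Here $o(1)$ denotes a quantity tending to zero with $\delta$, at a rate depending only on $p$. We write $x\approx y$ if $\|x-y\|_p=o(1)$.

(a) Put $x=(v+w)/2$ and $y=(v-w)/2$. Suppose first that $p>2$, and let $r=p/2>1$. In this case we use only the lower bound $\Gamma_p(v,w)\ge2^p-o(1)$, that is, $\|x\|_p^p+\|y\|_p^p\ge1-o(1)$. The matrices
$$A_\pm=\begin{pmatrix}xx^*&\pm xy^*\\ \pm yx^*&yy^*\end{pmatrix}=\begin{pmatrix}x\\ \pm y\end{pmatrix}\begin{pmatrix}x\\ \pm y\end{pmatrix}^*$$
satisfy
$$\|A_\pm\|_r=\|x^*x+y^*y\|_r=\tfrac12\|v^*v+w^*w\|_r\le1.$$
Their average has norm $(\|x\|_p^p+\|y\|_p^p)^{1/r}\ge1-o(1)$. Uniform convexity of $S_r$ gives
$$\big\||x||y|\big\|_r=\|xy^*\|_r=o(1).$$
The same argument for the adjoints gives $\|x^*y\|_r=o(1)$.

Let $h=|x|-|y|$. Each of $v^*v$, $w^*w$, $(|x|+|y|)^2$ and $h^2$ is now within $o(1)$ of $|x|^2+|y|^2$ in $S_r$. By (3.1),
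$$|v|\approx|w|\approx|x|+|y|\approx|h|.$$
Thus $|x|\approx h_+$ and $|y|\approx h_-$. Let $\sigma$ be the unitary equal to $1$ on the nonnegative spectral subspace of $h$ and to $-1$ on its complement. Then $|x|\sigma\approx|x|$ and $|y|\sigma\approx-|y|$. Multiplying on the left by the polar unitaries gives $x\sigma\approx x$ and $y\sigma\approx-y$. Hence
$$v=x+y\approx(x-y)\sigma=U|w|\sigma\approx U|h|\sigma=Uh.$$
Since $\theta_w$ is an isometry fixing $Uh$, we get $\theta_wv\approx v$.

Now let $p<2$. Since $\|x\|_p^p+\|y\|_p^p\le1+o(1)$,
$$2=\langle x,Jv+Jw\rangle+\langle y,Jv-Jw\rangle\le(1+o(1))\,\Gamma_{p'}(Jv,Jw)^{1/p'}.$$
The case just proved applies to $Jv$ and $Jw$ in $S_{p'}$, with the same unitary $U$. It gives
$$\|J\theta_wv-Jv\|_{p'}=o(1),\qquad\big\|J|v|-J|w|\big\|_{p'}=o(1).$$
Uniform continuity of $J^{-1}$ completes the proof of (a).

(b) Put $h=(U^*v+v^*U)/2$. Then $Uh=(v+\theta_wv)/2\approx v$, so $|h|\approx|v|\approx|w|$. Therefore $v\pm w\approx U(h\pm|h|)$, and
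$$\Gamma_p(v,w)=2^p\big(\|h_+\|_p^p+\|h_-\|_p^p\big)+o(1)=2^p\|h\|_p^p+o(1)=2^p+o(1).\qquad∎$$

## 4 The Schatten lower bound

### 4.1 An antipodal Pauli configuration

Let $G=\mathbb F_2^m$ and $N=2^m\ge2$. On $\ell_2(G)$, define
$$X_ae_t=N^{-1/p}e_{t+a},\qquad Z_be_t=N^{-1/p}(-1)^{b\cdot t}e_t\qquad(a,b\in G).$$
These real symmetric matrices have square $N^{-2/p}I$ and $S_p$ norm one. They satisfy $X_aZ_b=(-1)^{a\cdot b}Z_bX_a$. Commuting pairs are simultaneously diagonalizable, while anticommuting pairs satisfy $(X_a\pm Z_b)^2=2N^{-2/p}I$. Thus
$$\Gamma_p(X_a,Z_b)=\begin{cases}2^p,&a\cdot b=0,\\ 2^{1+p/2},&a\cdot b=1.\end{cases}\tag{4.1}$$
These values differ because $p\ne2$. Our configuration is the $(4N-1)$-point set
$$\mathcal P_N=\{0\}\cup\{\pm X_a:a\in G\}\cup\{\pm Z_b:b\in G\}.$$

Suppose that $f$ embeds $\mathcal P_N$ with distortion $D$ into a $d$-dimensional subspace $Y\subset S_p$. Compression to a large finite corner does not increase the dimension and changes the distortion arbitrarily little. We may thus assume that $Y$ consists of finite matrices. Normalize so that $f(0)=0$ and $s=1$ in (1.1). In this section $o(1)$ tends to zero as $D\to1$, at a rate depending only on $p$.

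For nonzero $x\in\mathcal P_N$ we have $\|f(\pm x)\|_p\le D$ and $\|f(x)-f(-x)\|_p\ge2$. Uniform convexity gives $\|f(x)+f(-x)\|_p=o(1)$. Hence the unit vectors
$$v_a=\frac{f(X_a)}{\|f(X_a)\|_p},\qquad w_b=\frac{f(Z_b)}{\|f(Z_b)\|_p}$$
of $Y$ satisfy $\Gamma_p(v_a,w_b)=\Gamma_p(X_a,Z_b)+o(1)$. Write $\theta_b=\theta_{w_b}$ and $\rho=|v_0|=|w_0|$. Lemma 3.1(a), applied to the pairs $(a,0)$ and $(0,b)$, gives
$$\big\||v_a|-\rho\big\|_p=o(1),\qquad\big\||w_b|-\rho\big\|_p=o(1).\tag{4.2}$$

### 4.2 Averaging the reflections

If $a\cdot b=0$, Lemma 3.1(a) gives
$$\langle\theta_bv_a,Jv_a\rangle=1-o(1).$$

If $a\cdot b=1$, apply Lemma 3.1(b) with $\eta=|2^p-2^{1+p/2}|/2$. For $D$ close enough to one, it shows that $\Delta_p(v_a,w_b)$ exceeds a positive constant depending only on $p$. By (4.2), so does $\|\theta_bv_a-v_a\|_p$. Uniform convexity now provides $\kappa=\kappa(p)>0$ such that
$$\langle\theta_bv_a,Jv_a\rangle\le\|v_a+\theta_bv_a\|_p-1\le1-\kappa.$$

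Define the real-linear maps
$$\Pi_ay=\frac1N\sum_{b\in G}(-1)^{a\cdot b}\theta_by.$$
For $a\ne0$, exactly half of the $b$ satisfy $a\cdot b=0$. Therefore
$$\langle\Pi_av_a,Jv_a\rangle\ge\kappa/2-o(1)\qquad(a\ne0).\tag{4.3}$$

### 4.3 The range $2<p<\infty$

Write $v_a=V_a|v_a|$ with $V_a$ unitary. For $a\ne0$ and $y\in Y$, put
$$(Ty)_a=\langle\Pi_ay,V_a\rho^{p-1}\rangle=\big\langle(\Pi_ay)\rho^{p/2-1},V_a\rho^{p/2}\big\rangle.$$
We have $\|V_a\rho^{p/2}\|_2=1$ and $\|\rho^{p/2-1}\|_{2p/(p-2)}=1$. Cauchy–Schwarz, Parseval's identity on $G$ and Hölder's inequality give
$$\sum_{a\ne0}(Ty)_a^2\le\sum_{a\in G}\big\|(\Pi_ay)\rho^{p/2-1}\big\|_2^2=\frac1N\sum_{b\in G}\big\|(\theta_by)\rho^{p/2-1}\big\|_2^2\le\|y\|_p^2.$$
By (4.2),
$$\|Jv_a-V_a\rho^{p-1}\|_{p'}=\big\|J|v_a|-J\rho\big\|_{p'}=o(1).$$
Thus (4.3) gives $(Tv_a)_a\ge\kappa/4$ when $D$ is close enough to one. Lemma 2.1 with $q=2$ yields $d\ge(\kappa/4)^2(N-1)$.

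### 4.4 The range $1<p<2$

For a matrix-valued function $F$ on $G$, let $\widehat F(a)=N^{-1}\sum_b(-1)^{a\cdot b}F(b)$. The Hausdorff–Young inequality
$$\Big(\sum_a\|\widehat F(a)\|_p^{p'}\Big)^{1/p'}\le\Big(\frac1N\sum_b\|F(b)\|_p^p\Big)^{1/p}$$
follows by complex interpolation between the triangle inequality at $p=1$ and Parseval's identity at $p=2$. Taking $F(b)=\theta_by$ shows that
$$(Ty)_a=\langle\Pi_ay,Jv_a\rangle\qquad(a\ne0)$$
defines a contraction from $Y$ to $\ell_{p'}^{N-1}$. For $D$ close enough to one, (4.3) and Lemma 2.1 give $d\ge(\kappa/4)^2(N-1)^{2/p'}$.

*Proof of Theorem 1.1.* In both ranges, the required closeness of $D$ to one depends only on $p$. For $n\ge7$, take the largest power of two $N$ with $4N-1\le n$, and add arbitrary points to $\mathcal P_N$. Then $N-1\ge n/16$, which proves (1.2). Decreasing $c_p$ covers $n<7$. ∎

## 5 Blocks that cannot replace one another

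### 5.1 Sampling linear images

Let $u$ be uniform on $\Omega_k=\{\pm k^{-1/2}\}^k$. For a list $\Phi$ of $M$ vectors in $\Omega_k$, write $\mathbb E_\Phi$ for the average over $\phi\in\Phi$, and put $\Phi x=(\langle\phi,x\rangle)_{\phi\in\Phi}$. Say that $\Phi$ *$L$-samples* a normed space $F$ if
$$\mathbb E_\Phi\|A\phi\|^2\le L^2\,\mathbb E\|Au\|^2\qquad\text{for every linear }A:\mathbb R^k\to F.\tag{5.1}$$
This property passes to subspaces and to $\ell_2$-sums, with the same $L$.

**Lemma 5.1** (Random lists). *If $\dim F=m$, then $M$ independent copies of $u$ fail to $3$-sample $F$ with probability at most $5^{km}\exp(-M/(3k^2))$.*

*Proof.* Give the $km$-dimensional space of maps $A$ the norm $(\mathbb E\|Au\|^2)^{1/2}$, and fix $A$ of norm one. Since $k^{-1/2}Ae_l=\mathbb E[\operatorname{sgn}(u_l)Au]$, we have $\|Au\|\le k$ throughout $\Omega_k$. Chernoff's inequality gives
$$\mathbb P\big(\mathbb E_\Phi\|A\phi\|^2>2\big)\le\exp(-M/(3k^2)).$$
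Take a union bound over a $1/2$-net of the unit sphere with at most $5^{km}$ elements. A seminorm bounded by $\sqrt2$ on this net is bounded by $2\sqrt2<3$ on the sphere. ∎

For $32\le q\le33$, call a list $\Phi$ of length $M=\lceil k^{q/2}\rceil$ *$q$-regular* if
$$\|\Phi x\|_q\le20|x|\quad(x\in\mathbb R^k),\qquad|\langle\phi,\phi'\rangle|\le k^{-1/3}\quad\text{for distinct entries of }\Phi.\tag{5.2}$$

**Lemma 5.2** (Regular lists). *If $k$ exceeds an absolute constant, a list of $M$ independent copies of $u$ is $q$-regular with probability at least $1/3$. Every $q$-regular list $20$-samples $\ell_r$ for all $2\le r\le q$.*

*Proof.* Chevet's inequality bounds the expected $\ell_2^k\to\ell_q^M$ norm of a standard Gaussian matrix by $\sqrt k+\sqrt q\,M^{1/q}$. Replacing Gaussians by signs costs at most a factor $\sqrt{\pi/2}$; see [10, Chapters 3 and 4]. Thus $\mathbb E\|\Phi\|_{2\to q}\le10$, and the first condition in (5.2) holds with probability at least $1/2$. By Hoeffding's inequality, the second fails with probability at most $M^2\exp(-k^{1/3}/2)$, which tends to zero.

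Now let $\Phi$ be $q$-regular and $2\le r\le q$. For every $x$,
$$\big(\mathbb E_\Phi|\langle\phi,x\rangle|^r\big)^{1/r}\le M^{-1/q}\|\Phi x\|_q\le20k^{-1/2}|x|=20\big(\mathbb E\langle u,x\rangle^2\big)^{1/2}.$$
If $A:\mathbb R^k\to\ell_r$ has rows $x_l$, it follows that
$$\mathbb E_\Phi\|A\phi\|_r^2\le\Big(\sum_l\mathbb E_\Phi|\langle\phi,x_l\rangle|^r\Big)^{2/r}\le400\,\big\|(\mathbb E\langle u,x_l\rangle^2)_l\big\|_{r/2}\le400\,\mathbb E\|Au\|_r^2.$$
The last step is the triangle inequality in $\ell_{r/2}$. ∎

### 5.2 The construction

Put $K_0=1$, and for $j\ge1$ set
$$p_j=32+1/j,\qquad L_j=420K_{j-1},\qquad K_j=12jL_j.$$
When $j$ is fixed, abbreviate $p=p_j$, $q=p_{j+1}$ and $K=K_j$. Choose integers $k_1<k_2<\cdots$ such that
$$20K(2/k)^{(1-q/p)/2}\le1\qquad(k\ge k_j).\tag{5.3}$$
This is possible because $q<p$. We also require $k_j\ge C_0j$, where $C_0$ is a sufficiently large absolute constant.

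Let $N_k=\lceil e^{k^2}\rceil$. Level $j$ consists of $N_k$ lists in $\Omega_k$ for each $k_j\le k<k_{j+1}$, all of them $q$-regular. Each list $\Phi$ defines a *block* $E_\Phi$, which is $\mathbb R^k$ with the norm
$$\|x\|_\Phi=\big(|x|^2+K^2\|\Phi x\|_p^2\big)^{1/2}.$$
It satisfies
$$|x|\le\|x\|_\Phi\le21K|x|,\qquad\|\phi\|_\Phi\ge K\quad(\phi\in\Phi),\qquad\mathbb E\|u\|_\Phi^2\le4.\tag{5.4}$$
The first estimate follows from (5.2), and the second from $\langle\phi,\phi\rangle=1$. For the third, Khintchine's inequality and (5.3) give
$$K^2\,\mathbb E\|\Phi u\|_p^2\le K^2M^{2/p}\,p/k\le66K^2k^{q/p-1}\le1.$$

**Lemma 5.3** (Separation of blocks). *The lists can be chosen so that every list of level $j$ $L_j$-samples every block, of any level, other than its own.*

*Proof.* Choose the lists of level $j$ independently at random, each conditioned to be $q$-regular. For a list $\Phi$ in $\Omega_k$, consider as targets the space $\ell_p^{k^2}$ and all other blocks of level $j$ with dimension at most $k^6$. These targets are independent of $\Phi$. Since $M\ge k^{16}$, Lemmas 5.1 and 5.2 show that $\Phi$ fails to $3$-sample a given target with probability at most
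$$3\cdot5^{k^7}\exp(-k^{14}/3).$$
For each $k$ there are at most $\exp(3k^{12})$ such pairs of a list and a target. The sum of the failure probabilities over $k\ge k_j$ is less than one. For every level, fix an outcome with no failure.

Let $\Phi$ be a list of level $j$ in $\Omega_k$. Three kinds of blocks remain.

*Earlier levels.* By (5.4), these blocks are $21K_{j-1}$-isomorphic to Euclidean spaces. Lemma 5.2 with $r=2$ gives the sampling constant $420K_{j-1}=L_j$.

*Later levels.* These blocks are subspaces of $\ell_2\oplus_2\ell_r$ with $2\le r\le p_{j+1}=q$. Lemma 5.2 gives the constant $20$.

*Blocks $E_\Psi$ of level $j$ and dimension greater than $k^6$.* Let $A:\mathbb R^k\to E_\Psi$ be linear, and let $P$ be the Euclidean orthogonal projection onto its range. By (5.2), distinct entries of $\Psi$ have inner products at most $k^{-2}$ in absolute value. Any $k^2$ entries therefore have a Gram matrix of norm at most $2$, so the sum of $|P\psi|^2$ over them is at most $2k$. It follows that fewer than $k^2$ entries satisfy $|P\psi|^2>2/k$. Call their list $\Psi_1$, and the list of the others $\Psi_2$.

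For $y$ in the range of $A$, (5.2) and (5.3) give
$$K\|\Psi_2y\|_p\le K\|\Psi_2y\|_\infty^{1-q/p}\|\Psi y\|_q^{q/p}\le|y|.$$
Hence $\|y\|_\Psi^2\le2|y|^2+K^2\|\Psi_1y\|_p^2$. Since $\Phi$ $20$-samples $\ell_2$ and $3$-samples $\ell_p^{k^2}$,
$$\mathbb E_\Phi\|A\phi\|_\Psi^2\le800\,\mathbb E|Au|^2+9K^2\,\mathbb E\|\Psi_1Au\|_p^2\le800\,\mathbb E\|Au\|_\Psi^2.$$
All the sampling constants obtained are at most $L_j$. ∎

Let $Z$ be the $\ell_2$-sum of all the blocks. It is separable, and it is a subspace of an $\ell_2$-sum of spaces $\ell_r$ with $2\le r\le33$. These spaces have a common modulus of convexity, so $Z$ is uniformly convex by Day's theorem [4].

## 6 Dimension bounds at every distortion

### 6.1 From a net to linear maps

We use the following case of a theorem of Giladi, Naor and Schechtman [6, Theorem 1.3, with $\varepsilon=1/2$].

**Lemma 6.1** (Discretization). *There is an absolute constant $c>0$ with the following property. Let $E$ be a $k$-dimensional normed space, let $Y$ be a Banach space, and let $0<\delta\le c/(k^2D)$. Suppose that a $\delta$-net of the unit ball of $E$ embeds into $Y$ with distortion at most $D$. Then there is a random linear map $A:E\to Y$ such that*
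$$\|A\|\le\tfrac32\ \text{ almost surely},\qquad\mathbb E_A\|Ax\|\ge\frac{\|x\|}{2D}\quad(x\in E).$$

### 6.2 Completion of the proof of Theorem 1.2

Fix $k$ with $k_j\le k<k_{j+1}$. In the unit ball of each of the $N_k$ blocks of dimension $k$, choose a $k^{-3}$-net with at most $(3k^3)^k\le k^{4k}$ points. Let $\mathcal N_k\subset Z$ be the union of these nets. Suppose that $\mathcal N_k$ embeds with distortion at most $j$ into a $d$-dimensional subspace $Y\subset Z$.

Consider one of these blocks $E_\Phi$, and let $Q_\Phi$ be the coordinate projection of $Z$ onto it. Since $k\ge C_0j$, Lemma 6.1 supplies a random linear map $A:E_\Phi\to Y$. By (5.4),
$$\big(\mathbb E_A\mathbb E_\Phi\|A\phi\|^2\big)^{1/2}\ge\frac{K_j}{2j}=6L_j.$$
On the other hand, Lemma 5.3 and (5.4) give
$$\big(\mathbb E_A\mathbb E_\Phi\|(I-Q_\Phi)A\phi\|^2\big)^{1/2}\le L_j\big(\mathbb E_A\mathbb E\|Au\|^2\big)^{1/2}\le3L_j.$$
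Consequently there is a unit vector $y_\Phi\in Y$ with $\|(I-Q_\Phi)y_\Phi\|\le1/2$. It satisfies $\|Q_\Phi y_\Phi\|^2\ge3/4$.

Choose a norm-one functional $\lambda_\Phi$ on $E_\Phi$ that norms $Q_\Phi y_\Phi$. The map $y\mapsto(\lambda_\Phi(Q_\Phi y))_\Phi$ is a contraction from $Y$ to $\ell_2^{N_k}$. Lemma 2.1 gives
$$d\ge\tfrac34N_k.\tag{6.1}$$

Finally, fix $D$. For large $n$, take the largest $k$ with $N_kk^{4k}\le n$, and enlarge $\mathcal N_k$ to an $n$-point set. The level $j$ of $k$ tends to infinity with $n$, so $j\ge D$ once $n\ge n_0(D)$. Thus $k_Z(n,D)\ge\frac34N_k$ by (6.1). Maximality of $k$ gives $\log n=k^2+O(k\log k)$, and hence
$$\log N_k=\log n-O\big(\sqrt{\log n}\,\log\log n\big).$$
This proves (1.3). The limit follows from $k_Z(n,D)\le n-1$. ∎

## References

1. T. Ando, Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$, *Math. Z.* 197 (1988).
2. G. Bennett, L. Dor, V. Goodman, W. B. Johnson and C. Newman, On uncomplemented subspaces of $L_p$, $1<p<2$, *Israel J. Math.* 26 (1977).
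3. B. Brinkman and M. Charikar, On the impossibility of dimension reduction in $\ell_1$, *J. ACM* 52 (2005).
4. M. M. Day, Some more uniformly convex spaces, *Bull. Amer. Math. Soc.* 47 (1941).
5. A. Naor, Metric dimension reduction: a snapshot of the Ribe program, arXiv:1809.02376. (General background.)
6. O. Giladi, A. Naor and G. Schechtman, Bourgain's discretization theorem, *Ann. Fac. Sci. Toulouse Math.* 21 (2012).
7. E. D. Gluskin, The diameter of the Minkowski compactum is roughly equal to $n$, *Funct. Anal. Appl.* 15 (1981).
8. W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* 26 (1984).
9. W. B. Johnson, J. Lindenstrauss and G. Schechtman, On Lipschitz embedding of finite metric spaces in low dimensional normed spaces, *Lecture Notes in Math.* 1267 (1987).
10. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
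11. D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* 63 (1978).
12. J. Matoušek, On the distortion required for embedding finite metric spaces into normed spaces, *Israel J. Math.* 93 (1996).
13. C. A. McCarthy, $c_p$, *Israel J. Math.* 5 (1967).
14. A. Naor, G. Pisier and G. Schechtman, Impossibility of dimension reduction in the nuclear norm, arXiv:1710.08896.
15. A. Naor and K. Ren, A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction, arXiv:2609.01079.
16. A. Nayak, Optimal lower bounds for quantum automata and random access codes, *FOCS* 1999.
17. OpenAI, Subpolynomial dimension reduction in $L_p$, preprint, github.com/openai/math, 2026.
18. O. Regev and T. Vidick, Bounds on dimension reduction in the nuclear norm, in *Geometric Aspects of Functional Analysis*, Springer, 2020.
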